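# Localization of Cayley Filters: A Short Proof with Exponential Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational spectral filters let graph neural networks focus on narrow frequency bands, at the price of a response that can reach every vertex. Levie, Monti, Bresson and Bronstein showed that the response of a Cayley filter nevertheless decays exponentially with the hop distance. Their proof goes through an error analysis of nested Jacobi iterations. In this paper, we give a direct proof that approximates nothing. One inner product shows that the Cayley transform increases an exponentially weighted norm by a factor of at most three, and taking a root turns this into the decay bound. The argument treats all graphs and both Laplacians together. It yields the original theorem with a constant that is never larger and does not depend on the number of vertices.

## 1 Introduction

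A convolutional filter is expected to draw mainly on nearby data. On a graph, a polynomial of degree $r$ in the Laplacian has this property automatically, since it moves information by at most $r$ hops. For rational functions of the Laplacian, locality has to be proved. This paper concerns the localization theorem for the rational filters used in CayleyNets [9, Theorem 4].

### 1.1 Related work

The usual way to show that a matrix function decays is to approximate it by an operator of finite range. Demko, Moss and Smith [5] did so for inverses of band matrices, and Benzi and Razouk [3] for functions of sparse matrices. The same approach appears in graph signal processing in [7, 11]. The closest work is that of Levie et al. [9], where the approximating operator is a truncated Jacobi scheme. Theirs is the only earlier proof we know that gives the constants of their theorem.

A second approach, due to Combes and Thomas [4], conjugates the operator by an exponential weight. Discrete versions can be found in [1, Chapter 10] and [10]. Batatia et al. [2] invoked the Combes–Thomas theorem, with unspecified constants, for neural networks built from resolvents.

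Our weights are those of Combes and Thomas. The inner product computation that we apply to them is also classical: it is the stability estimate for the trapezoidal rule (see [8, Section IV.11]). We carry out both steps in full and use no result from the works above.

### 1.2 Main contribution

We combine these two ideas with an elementary observation. Let $t$ be the norm, beyond $k$ hops, of the impulse response of the $j$-th power of the Cayley transform. The weights give $t\le 3^j\kappa^k$, where $\kappa$ is the rate appearing in [9]. Unitarity gives $t\le1$. Hence
$$t\le t^{1/j}\le 3\kappa^{k/j}.$$
This replaces the Jacobi scheme, its error recursion and its case distinctions.

### 1.3 Notation

Vectors and matrices are written in bold. The norm $\|\cdot\|$ is the Euclidean norm on $\mathbb C^n$, and $\mathbf u^*$ is the conjugate transpose of $\mathbf u$. The largest absolute row sum of a matrix is $\|\cdot\|_\infty$. The restriction of $\mathbf f$ to a vertex set $S$ is $\mathbf f|_S$, and $\boldsymbol\delta_m$ is the unit impulse at vertex $m$. The two proofs are in the appendices.

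## 2 Spectral filters on graphs

### 2.1 Spectral graph theory

Consider an undirected graph on $\{1,\dots,n\}$ without loops, with weights $w_{ab}=w_{ba}$ that are positive on edges and zero otherwise. We assume that there is at least one edge, since otherwise a filter does not move an impulse at all. Let $\operatorname{dist}(a,m)$ be the hop distance, which is infinite between different components, and let $\mathcal N_{k,m}=\{a:\operatorname{dist}(a,m)\le k\}$.

Put $\mathbf W=(w_{ab})$, $d_a=\sum_b w_{ab}$ and $\mathbf D=\operatorname{diag}(d_a)$. The Laplacian $\boldsymbol\Delta$ is either the unnormalized one, $\mathbf D-\mathbf W$, or, when all degrees are positive, the normalized one, $\mathbf I-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$.

Let $d$ be the largest diagonal entry of $\boldsymbol\Delta$. It is the maximal degree in the first case and $1$ in the second. In both cases,
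$$\sum_{a\ne b}|\Delta_{ab}|\,|u_a|\,|u_b|\le d\,\|\mathbf u\|^2\qquad(\mathbf u\in\mathbb C^n).\tag{1}$$
Indeed, $2|v_a||v_b|\le|v_a|^2+|v_b|^2$ gives $\sum_{a,b}w_{ab}|v_a||v_b|\le\sum_a d_a|v_a|^2$. Take $\mathbf v=\mathbf u$ or $\mathbf v=\mathbf D^{-1/2}\mathbf u$, respectively.

### 2.2 Cayley filters

Cayley filters were introduced in [9] as an alternative to the polynomial filters of ChebNet [6]. Fix a spectral zoom $h>0$. Since $\boldsymbol\Delta$ is real and symmetric, the Cayley transform
$$\mathbf U=(h\boldsymbol\Delta+i\mathbf I)^{-1}(h\boldsymbol\Delta-i\mathbf I)$$
is unitary. A *Cayley filter of order* $r\ge1$, with coefficients $c_0\in\mathbb R$ and $c_1,\dots,c_r\in\mathbb C$, acts on real signals by
$$\mathbf G\mathbf f=c_0\mathbf f+2\operatorname{Re}\sum_{j=1}^r c_j\mathbf U^j\mathbf f.\tag{2}$$

The theorem of [9] is phrased with two constants. The first is $M=\sum_{j=1}^r j|c_j|$ for regular graphs, and $M=\sqrt n\sum_{j=1}^r j|c_j|$ in general. The second is $\kappa=\|\mathbf J\|_\infty$, where $\mathbf J$ is the Jacobi matrix of $h\boldsymbol\Delta+i\mathbf I$. It is assumed there that $\kappa<1$. We work instead with
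$$\kappa_0=\frac{hd}{\sqrt{h^2d^2+1}}\in(0,1),\qquad\text{which satisfies}\quad\kappa_0\le\kappa.\tag{3}$$
For the unnormalized Laplacian, $\mathbf J=(h\mathbf D+i\mathbf I)^{-1}h\mathbf W$ and $\kappa=\kappa_0$. For the normalized Laplacian, $\mathbf J=\frac{h}{h+i}\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ has the eigenvector $(\sqrt{d_a})_a$ with an eigenvalue of modulus $\kappa_0$, so $\kappa\ge\kappa_0$.

## 3 Cayley filters in weighted norms

### 3.1 Analytic properties

The Cayley transform preserves the Euclidean norm. If the vertices are given weights that vary slowly along edges, it can increase the weighted norm only by a bounded factor.

**Proposition 1.** *Let $0<q\le1$, and suppose that $\sigma=hd\,(q^{-1}-q)<2$. Let $\mathbf E=\operatorname{diag}(e_1,\dots,e_n)$ have positive diagonal entries, with $q\le e_a/e_b\le q^{-1}$ on every edge $ab$. Then, for all $\mathbf f\in\mathbb C^n$,*
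$$\|\mathbf E\mathbf U\mathbf f\|\le\frac{2+\sigma}{2-\sigma}\,\|\mathbf E\mathbf f\|.$$

### 3.2 Localization

We use the notion of decay from [9].

**Definition 2.** A signal $\mathbf f$ has *exponential decay about $m$ in $L_2$*, with constants $c$ and $\gamma\in(0,1)$, if $\|\mathbf f|_{\mathcal N_{k,m}^c}\|\le c\gamma^k\|\mathbf f\|$ for every integer $k\ge0$.

**Theorem 3.** *For every Cayley filter $\mathbf G$ of order $r$, every vertex $m$ and every integer $k\ge0$,*
$$\big\|(\mathbf G\boldsymbol\delta_m)|_{\mathcal N_{k,m}^c}\big\|\;\le\;4|c_1|\,\kappa_0^{k}+6\sum_{j=2}^r|c_j|\,\kappa_0^{k/j}\;\le\;4M\kappa^{k/r}.\tag{4}$$
*In particular, if $\kappa<1$ and $\mathbf G\boldsymbol\delta_m\neq\mathbf 0$, then $\mathbf G\boldsymbol\delta_m$ satisfies Definition 2 with $c=4M/\|\mathbf G\boldsymbol\delta_m\|$ and $\gamma=\kappa^{1/r}$.*

The last assertion is Theorem 4 of [9], including its sharper form for regular graphs.

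### 3.3 Weights vs Jacobi

*Structure.* The proof in [9] constructs approximations to $\mathbf U^j\mathbf f$, derives and solves a recursion for their relative errors, and tracks their supports. It bounds the Jacobi matrix separately for general graphs and for each Laplacian of a regular graph. The present proof applies Proposition 1 to the exact signals. It makes no claim about the accuracy of the Jacobi implementation, which is a separate question.

*Constants.* The middle term of (4) contains neither the factor $\sqrt n$ nor the growing factors $j$ that appear in $M$.

*Scope.* The first inequality in (4) holds for every $h>0$. It does not need the diagonal dominance that [9] assumes for the normalized Laplacian. The proof also treats every radius $k$ directly, whereas the computation in [9] is written for multiples of $r$.

## 4 Conclusion

The localization of Cayley filters follows from two properties of the Cayley transform: it is unitary, and it is bounded in an exponentially weighted norm. The second property takes one inner product to verify. Together they give the theorem of Levie et al. with constants independent of the size of the graph.

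## Appendix A. Proof of Proposition 1

Let $\mathbf X=h\mathbf E\boldsymbol\Delta\mathbf E^{-1}$, a real matrix. The $(a,b)$ entry of $\mathbf X-\mathbf X^\top$ is $h\Delta_{ab}(e_a/e_b-e_b/e_a)$. It vanishes for $a=b$, and otherwise has modulus at most $h(q^{-1}-q)|\Delta_{ab}|$. So (1) gives, for every $\mathbf u\in\mathbb C^n$,
$$|\operatorname{Im}(\mathbf u^*\mathbf X\mathbf u)|=\tfrac12\,|\mathbf u^*(\mathbf X-\mathbf X^\top)\mathbf u|\le\tfrac\sigma2\|\mathbf u\|^2.$$

Let $\mathbf f\neq\mathbf 0$, and put $\mathbf x=\mathbf E\mathbf f$, $\mathbf y=\mathbf E\mathbf U\mathbf f$ and $\mathbf u=\mathbf x-\mathbf y$. By the definition of $\mathbf U$, we have $(\mathbf X+i\mathbf I)\mathbf y=(\mathbf X-i\mathbf I)\mathbf x$, that is, $\mathbf X\mathbf u=i(\mathbf x+\mathbf y)$. Multiplying by $\mathbf u^*$ and taking imaginary parts gives
$$\|\mathbf y\|^2-\|\mathbf x\|^2=-\operatorname{Im}(\mathbf u^*\mathbf X\mathbf u)\le\tfrac\sigma2\big(\|\mathbf x\|+\|\mathbf y\|\big)^2.$$
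Dividing by $\|\mathbf x\|+\|\mathbf y\|$ and rearranging, we get $(2-\sigma)\|\mathbf y\|\le(2+\sigma)\|\mathbf x\|$. ∎

## Appendix B. Proof of Theorem 3

Fix $k$, and take
$$q=\kappa_0,\qquad e_a=\kappa_0^{-\min\{\operatorname{dist}(a,m),\,k+1\}}.$$
The exponent changes by at most one along an edge, and $\sigma=hd(\kappa_0^{-1}-\kappa_0)=\sqrt{1-\kappa_0^2}\le1$. Thus Proposition 1 applies, with factor $A=\frac{2+\sigma}{2-\sigma}\le3$. Moreover $\kappa_0A\le2$, because $2(\kappa_0+\sigma)+\kappa_0\sigma\le2\sqrt2+1<4$.

Let $t_j=\|(\mathbf U^j\boldsymbol\delta_m)|_{\mathcal N_{k,m}^c}\|$. The weight equals $1$ at $m$ and $\kappa_0^{-(k+1)}$ outside $\mathcal N_{k,m}$. Applying Proposition 1 $j$ times therefore gives
$$t_j\le\kappa_0^{k+1}\|\mathbf E\mathbf U^j\boldsymbol\delta_m\|\le\kappa_0^{k+1}A^j.$$
Since $\mathbf U$ is unitary, we also have $t_j\le1$. Hence
$$t_1\le2\kappa_0^k,\qquad t_j\le t_j^{1/j}\le3\kappa_0^{k/j}.$$

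The term $c_0\boldsymbol\delta_m$ vanishes outside $\mathcal N_{k,m}$, so by (2) the left side of (4) is at most $2\sum_{j=1}^r|c_j|t_j$. This proves the first inequality in (4). The second follows from $6\le4j$ for $j\ge2$, from $\sum_j j|c_j|\le M$, and from $\kappa_0^{k/j}\le\kappa_0^{k/r}\le\kappa^{k/r}$, which holds by (3). ∎
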